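# Minimax Classification for Crowdsourcing with Monotone Workers: When a Crowd Beats the Expert Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on $N$ crowdsourced labels is usually judged against an oracle trained on $N$ expert labels. We determine when a crowd of monotone workers does better. Each of $s$ randomly recruited workers labels $n=N/s$ instances through an unknown monotone function of the true regression function. The regression function is $\beta$-smooth in $d$ variables, with $\beta>1$, $d\ge2$ and a regular decision boundary. The average response is smooth, increasing and unbiased at the boundary, and a fixed share of it comes from workers who switch their answer within a window of width $\sigma$. Without expert data or repeated instances, the minimax regret has the exact order
$$\Big(\frac{\sigma+1/n}{N}\Big)^{\frac{2\beta}{2\beta+d}}+N^{-\frac{2\beta}{\beta+d}}+\frac1s .$$
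A polynomial-time classifier attains it when the parameters of the class are given, and $\sigma$ need not be given if $d>2\beta$. For small $\sigma$, the rate can be polynomially faster than that of the oracle. For every $\sigma$, an order-optimal way to spend $N$ labels is to assign about $N^{d/(4\beta+d)}$ instances to each worker.

## 1 Introduction

Large training sets are often labeled by many inexpensive workers of unknown quality. Classical methods collect several labels per instance and infer the truth from their agreement (Dawid and Skene, 1979; Raykar et al., 2010). When the goal is a classifier, it may be better to label each instance once (Khetan et al., 2018).

Duan, Qiao and Cheng (2022) studied this problem nonparametrically. Their enhanced nearest neighbor classifier (ENN) corrects each label for the sensitivity and specificity of its worker, and is compared with an oracle that has $N$ expert labels. Their guarantees require known worker quality or a large expert sample, and their optimality result requires far more than $N^{d/(d+4)}$ labels per worker. They also propose an iterative method without expert data, but give no theory for it. Two questions remain. How small can the regret be without experts or repetition? How many instances should each worker label?

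In their two-coin model, a worker's label is a corrupted expert label, so the oracle cannot be beaten. However, workers may disagree with one another while each follows a stable personal standard. Suppose that worker $j$ compares the true class probability $\eta^0(x)$ with a private cut-off $t_j$, uniform on $[0,1]$, and then flips the answer with probability $0.2$. Each single label has exactly the two-coin distribution with sensitivity and specificity $0.8$. Nevertheless, for a twice differentiable $\eta^0$ with a regular boundary in four dimensions, this crowd attains regret $N^{-2/3}$ at a suitable workload. The oracle attains only $N^{-1/2}$. We find the minimax order for a nonparametric family of crowds that contains both this example and two-coin crowds that are unbiased on average.

Monotone response models are standard in psychometrics (Mokken, 1971), and related models are used in crowdsourcing (Welinder et al., 2010; Shah et al., 2021). The closest theoretical results are the following.

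- Cannings et al. (2020) and Reeve and Kabán (2019) give conditions under which the usual nonparametric rates survive label noise.
- Cai and Wei (2021) show that a source with a steep response can be worth more than target data. Their sources all have the correct decision boundary. In our example almost no worker has it, and the pooled response is flatter than the truth.
- Reeve et al. (2021) allow an unknown transfer function that moves the boundary, and calibrate it with target data.
- Manski (1987) and Cheng et al. (2022) treat individual-specific responses with a parametric score.
- In clustered nonparametric regression, Wang (2003) uses within-cluster correlation to improve the variance constant. Cai and Yuan (2011) obtain the usual rate plus $1/s$ for the mean of $s$ random curves.

Our contributions, under Assumptions (A1)–(A4) below, are as follows:

(1) We give matching upper and lower bounds on the regret for all $n$, $s$ and $\sigma$, with no logarithmic gap.

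(2) We give a label enhancement that reduces variance. It needs neither expert data nor the form of any worker's response.

(3) We characterize when the crowd beats the oracle, and find an order-optimal workload.

(4) We extend the upper bound, with one additional term, to unknown $\sigma$ and to biased crowds with some expert data.

Section 2 describes the model. Section 3 presents the classifier and the minimax theory. Section 4 treats unknown $\sigma$ and biased crowds, and Section 5 lists open questions. Proofs are in the Supplementary Materials.

## 2 Preliminaries

Let $\bar P$ be the distribution of $X\in[0,1]^d$. Let $\eta^0(x)=\mathbb P(Y^0=1\mid X=x)$ be the ground truth regression function, and let $\phi^*=\mathbb 1\{\eta^0\ge1/2\}$. As in Samworth (2012), risk is measured on an interior region, here $\mathcal R=[1/4,3/4]^d$:
$$\mathrm{Regret}(\hat\phi)=\mathbb E\int_{\mathcal R}|2\eta^0-1|\,\mathbb 1\{\hat\phi\ne\phi^*\}\,d\bar P .$$

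Worker $j\in\{1,\dots,s\}$ has a nondecreasing, right-continuous *link* $g_j:\mathbb R\to[0,1]$. The links are unobserved independent draws from an unknown population $G$. The instances $X_i^j$, $i\le n$, are i.i.d. from $\bar P$ and independent of the links. Given the instances and links, the labels $Y_i^j\in\{0,1\}$ are independent, and $Y_i^j$ has mean
$$\eta^j(X_i^j)=g_j\big(\eta^0(X_i^j)\big).$$
We observe all $N=sn$ labeled instances and know which worker labeled each.

Write $\bar g=\mathbb Eg$, let $\nu_g$ be the Stieltjes measure of $g$, and put $[u\pm t]=[u-t,u+t]$. The Hölder class $\mathcal H(\beta,L)$ consists of functions whose derivatives of order less than $\beta$ are bounded by $L$, those of the highest such order being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Fix $d\ge2$, $\beta>1$ and $L\ge16$. For $\sigma\in[0,1]$, let $\mathcal C(\sigma)$ be the set of triples $(\bar P,\eta^0,G)$ satisfying the following.

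**(A1)** $\bar P$ has a density with values in $[1/L,L]$.

**(A2)** $\eta^0\in\mathcal H(\beta,L)$, and $\|\nabla\eta^0\|\ge1/L$ wherever $|\eta^0-1/2|\le1/L$. Also, $\eta^0=1/2$ at some point of $[3/8,5/8]^d$.

**(A3)** On $[0,1]$, $\bar g\in\mathcal H(\beta,L)$ and $\bar g'\ge1/L$. Also, $\bar g(1/2)=1/2$.

**(A4)** Let $\nu_g^*$ be the restriction of $\nu_g$ to $\{u:\nu_g[u\pm\sigma]\ge1/L\}$. Then $\mathbb E\nu_g^*(I)\ge|I|/L$ for every interval $I\subset[1/2\pm1/L]$. This assumption is waived when $\sigma=1$.

The classes $\mathcal C(\sigma)$ increase with $\sigma$. Assumption (A3) concerns only the population average. Some condition like $\bar g(1/2)=1/2$ is needed without expert data, because a shift of $\eta^0$ can be absorbed into the links. Assumption (A4) says that a fixed share of the slope of $\bar g$ comes from links that rise appreciably within distance $\sigma$. Individual links may be discontinuous, biased or constant.

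**Remark 1.** Two-coin workers have $g(u)=1-b+(a+b-1)u$ on $[0,1]$, with $a+b\ge1$. They are covered by $\sigma=1$ if $\mathbb Ea=\mathbb Eb\ge1/2+1/(2L)$. The example in Section 1 has $\sigma=0$. Probit workers with lapses,
$$g(u)=0.2+0.6\,\Phi\big((u-t)/\sigma\big),\qquad t\sim N(1/2,1),$$
satisfy (A3) and (A4) for all $\sigma\in(0,1]$ with a single $L$. For (A4), it suffices that such workers form a fixed fraction of the crowd.

Under (A1) and (A2), the oracle with $N$ expert labels has minimax regret of order $N^{-2\beta/(2\beta+d)}$. This is the rate of Audibert and Tsybakov (2007) for margin exponent one. For $\beta=2$ it is the benchmark used by Duan et al. (2022).

## 3 Enhanced classification without expert data

Define $\varepsilon>0$ by
$$\varepsilon^2=\Big(\frac{\sigma+1/n}{N}\Big)^{\frac{2\beta}{2\beta+d}}+N^{-\frac{2\beta}{\beta+d}}+\frac1s. \tag{1}$$

We estimate the pooled regression function $f=\bar g\circ\eta^0$, which has the same decision boundary as $\eta^0$. The method has three ingredients:

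(1) For each value $v$ near $1/2$, find the few workers whose answers change where $f$ is close to $v$.

(2) At instances with fitted value near $v$, keep the labels of these workers. Replace the contribution of all other workers by its average along the whole fitted level set.

(3) Refit local polynomials to these enhanced labels, and repeat at a finer resolution.

The enhancement is a form of control variate. Alternating between a fit and an assessment of the workers follows Duan et al. (2022). Gradient steps through an unknown monotone link are in the spirit of the Isotron (Kalai and Sastry, 2009).

The tuning constants $c_0,A_0,A,\lambda,K,T,M_1,M_2,k_0$ depend only on $(d,\beta,L)$ and are chosen in the Supplementary Materials. Put
$$r_k=2^{-k},\qquad w_k=r_k^\beta,\qquad \delta_k=M_1(\sigma+1/n+w_k).$$
Let $k^*$ be the largest integer with $w_{k^*}\ge M_2\varepsilon$, and let $s_k=\lfloor s2^{k-k^*}/(4T)\rfloor$.

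A *cube of level $k$* is a dyadic cube $Q\subset\mathcal R$ of side $r_k$. Its center is $z_Q$, and $Q^+$ is the concentric cube of side $Ar_k$. Let $\mathcal P$ be the polynomials of degree less than $\beta$, with inner product $\langle p,q\rangle_Q=r_k^{-d}\int_{Q^+}pq\,dx$.

At level $k$, divide $[1/2-r_k,1/2+r_k)$ into equal *bins* of length between $w_k$ and $2w_k$, indexed by their midpoints $v$. Given a current fit $h_Q\in\mathcal P$, set
$$D_{Q,v}=\{x\in Q^+:h_Q(x)\text{ lies in bin }v\},\qquad D_Q=\textstyle\bigcup_vD_{Q,v}.$$
The *test scales* are the powers of two in $[\delta_k,c_0/10]$. An empty average is zero.

---

**Algorithm 1: Label enhancement at level $k$**

**Input:** cubes $\mathcal Q_k$, fits $h_Q$, the previous estimate $\hat f_{k-1}$, and a group of workers.

1. Split each worker's data into three parts, the first two of size $\lfloor n/3\rfloor$.
2. For each bin $v$ and test scale $\delta$, let
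$$U^\pm_{v,\delta}=\{x\in\mathcal R:2\delta\le\pm(\hat f_{k-1}(x)-v)\le6\delta\}.$$
Using the first parts, set $W_{jv}=1$ if, at every test scale, the mean label of worker $j$ on $U^+_{v,\delta}$ exceeds that on $U^-_{v,\delta}$ by at least $1/(2L)$. Otherwise set $W_{jv}=0$. If there is no test scale, all $W_{jv}$ equal $1$.
3. Using the second parts, let $\hat m_v$ be the average of $(1-W_{jv})Y_i^j$ over all $(i,j,Q)$ with $Q\in\mathcal Q_k$ and $X_i^j\in D_{Q,v}$.
4. **Return**, for each $Q$ and each third-part instance $X_i^j\in D_{Q,v}$, the label
$$\tilde Y_{i,Q}^j=W_{jv}Y_i^j+\hat m_v .$$

---

**Algorithm 2: Enhanced local polynomial classifier (ELP)**

1. Let $\mathcal Q_{k_0}$ contain all cubes of level $k_0$. On each, fit $h_Q\in\mathcal P$ by least squares to the pooled data of $\lceil s/2\rceil$ workers. This defines the pilot $\hat f_{k_0}$.
2. For $k=k_0+1,\dots,k^*$:
   - Let the *active* cubes $\mathcal Q_k$ be those children $Q$ of cubes in $\mathcal Q_{k-1}$ with $|\hat f_{k-1}(z_Q)-1/2|\le A_0r_k$. Initialize $h_Q$ at the parent's polynomial $h_Q^0$.
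   - Repeat the following step $T$ times. Run Algorithm 1 on $s_k$ unused workers. With $N_3$ the total size of their third parts, define $\hat\Gamma_Q\in\mathcal P$ by
$$\langle\hat\Gamma_Q,p\rangle_Q=\frac1{N_3r_k^d}\sum_{\text{third parts: }X_i^j\in D_Q}p(X_i^j)\{\tilde Y_{i,Q}^j-h_Q(X_i^j)\},\qquad p\in\mathcal P.$$
   Replace each $h_Q$ by the projection of $h_Q+\lambda\hat\Gamma_Q$ onto $\{h:\|h-h_Q^0\|_Q\le K^2w_k\}$.
   - Set $\hat f_k=h_Q$ on each $Q\in\mathcal Q_k$, and $\hat f_k=\hat f_{k-1}$ elsewhere.
3. **Return** $\hat\phi^E=\mathbb 1\{\hat f\ge1/2\}$, where $\hat f$ is the last estimate computed.

---

The loop uses at most $s/2$ workers. Each of its levels has at most $N$ cubes and $N$ bins, so the running time is polynomial in $N$.

**Theorem 1** (Regret of ELP). *There is $C=C(d,\beta,L)$ such that, for all $n,s\ge1$ and $\sigma\in[0,1]$,*
$$\sup_{\mathcal C(\sigma)}\mathrm{Regret}(\hat\phi^E)\le C\varepsilon^2 .$$

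**Theorem 2** (Minimax lower bound). *There is $c=c(d,\beta,L)>0$ such that, for all $n,s\ge1$ and $\sigma\in[0,1]$,*
$$\inf_{\hat\phi}\sup_{\mathcal C(\sigma)}\mathrm{Regret}(\hat\phi)\ge c\varepsilon^2 .$$
*The bound holds even if $\bar P$ and $G$ are revealed. It also holds if workers share instances in any way, provided that each worker's own list is i.i.d. from $\bar P$, the lists are independent of the links, and the labels remain conditionally independent as in Section 2.*

**Remark 2.** The first term of (1) is the oracle rate with $N/(\sigma+1/n)$ labels. While this term dominates, one crowd label is worth about $\min(n,1/\sigma)$ expert labels. The second term is the regret that remains when sharp cut-offs are known exactly. Its exponent is familiar from boundary estimation (Korostelev and Tsybakov, 1993). The third term comes from sampling the workers. Theorem 2 also shows that, in this model, nonadaptive repetition of instances cannot improve the order.

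**Remark 3.** On the decision boundary, the ENN label $(Y+b-1)/(a+b-1)$ has variance $\{1-(a-b)^2\}/\{4(a+b-1)^2\}\ge1/4$. Lemma 2 of Duan et al. (2022) uses the value $1/4$, and we do not rely on their regret constants. The labels of Algorithm 1 have variance $O(\delta_k)$, while their mean retains a slope bounded away from zero. This is the source of the faster rate.

**Corollary 1** (Comparison with the oracle and optimal workload). *Consider the minimax regret over $\mathcal C(\sigma)$ as $N\to\infty$, where $n$ and $\sigma$ may depend on $N$.*

*(i) It is at most of the oracle order if and only if $n=O(N^{d/(2\beta+d)})$.*

*(ii) It is of smaller order than the oracle regret if and only if $\sigma\to0$, $n\to\infty$ and $n=o(N^{d/(2\beta+d)})$.*

*(iii) For every $\sigma$, the workload $n\asymp N^{d/(4\beta+d)}$ minimizes its order, which is then*
$$(\sigma/N)^{\frac{2\beta}{2\beta+d}}+N^{-\frac{2\beta}{\beta+d}}+N^{-\frac{4\beta}{4\beta+d}}.$$

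For $\beta=2$, $d\ge4$ and $\sigma=0$, the best rate is $N^{-4/(d+2)}$, against $N^{-4/(d+4)}$ for the oracle. For $\beta=2$, the critical workload in (i) is $N^{d/(d+4)}$. The same quantity appears in Duan et al. (2022) as a lower limit on the workload, which their classifier needs when worker quality is known. For randomly recruited workers with unknown links it is an upper limit, and it applies to every classifier.

## 4 Unknown worker consistency and biased crowds

We give two ways to select the tuning from data. Let $\Sigma=\{2^{-i}:0\le i\le\log_2n\}$.

The classifier $\hat\phi^{E2}$ needs no expert data. It runs ELP on $\lfloor s/2\rfloor$ workers, once for each value in $\Sigma$. It returns the candidate that disagrees least with the labels of the other workers in $\mathcal R$.

The classifier $\hat\phi^{E3}$ uses $m$ independent expert observations. It runs ELP for each value in $\Sigma$ and each target $\tau\in\{0,1/N,\dots,1\}$ in place of $1/2$, with $c_0$ halved. It returns the candidate with the fewest errors on the expert data in $\mathcal R$.

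**Theorem 3** (Regret with selected tuning). *There is $C=C(d,\beta,L)$ such that the following hold for every $\sigma\in[0,1]$.*

*(i) Under (A1)–(A4), for $s\ge2$,*
$$\mathrm{Regret}(\hat\phi^{E2})\le C\Big\{\varepsilon^2+\Big(\frac{\log\log(16N)}{N}\Big)^{2/3}\Big\}.$$
*In particular, if $d>2\beta$, the minimax order is attained without knowing $\sigma$.*

*(ii) Under (A1)–(A4) without the requirement $\bar g(1/2)=1/2$,*
$$\mathrm{Regret}(\hat\phi^{E3})\le C\Big\{\varepsilon^2+\Big(\frac{\log(2N)}{m}\Big)^{2/3}\Big\}.$$

Part (ii) follows the calibration idea of Reeve et al. (2021). It shows that $\varepsilon^{-3}\log(2N)$ expert labels suffice to remove the bias of a crowd. Experts alone would need order $\varepsilon^{-2-d/\beta}$ labels to reach the same regret.

## 5 Discussions

We have determined the order of the regret but not its constant. The tuning constants in the proof are conservative, and we have not studied numerical performance. We do not know whether the additional terms in Theorem 3 are necessary. Other open cases include unequal workloads, a vanishing share of consistent workers, and adaptive assignment of instances. Workers whose responses depend on $x$ other than monotonically through $\eta^0(x)$ are outside our model.

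# Supplementary Materials

## S.I Appendix 1: Consequences of (A1)–(A4)

Let $J=\bar g([0,1])$. Except in Section S.IV, we replace each link $g$ by $g\circ\bar g^{-1}$ on $J$, so that $\eta^j=g_j\circ f$. There is $c_0\in(0,L^{-2}]$, depending only on $(d,\beta,L)$, for which the following hold with $J_0=[1/2\pm c_0]$.

**(F1)** $f\in\mathcal H(\beta,C)$, and $\|\nabla f\|\ge c_0$ on $f^{-1}(J_0)$. The functions $f-1/2$ and $\eta^0-1/2$ have the same sign and agree up to a factor $L$.

**(F2)** $\bar P\{x\in\mathcal R:f(x)\in I\}\asymp|I|$ for intervals $I\subset J_0$.

**(F3)** $\mathbb Eg(u)=u$ on $J$. If $\sigma\le c_0$, there is a measure $\nu_g^*\le\nu_g$, carried by points $u$ with $\nu_g[u\pm L\sigma]\ge1/L$, such that $\mathbb E\nu_g^*(I)\ge c_0|I|$ for intervals $I\subset J_0$.

Properties (F1) and (F3) follow from the chain rule and $1/L\le\bar g'\le L$. For the upper bound in (F2), cover $\mathcal R$ by a bounded number of small cubes, and apply Lemma 1 to those on which $f$ takes a value in $[1/2\pm L^{-2}]$. For the lower bound, apply Lemma 1 to a small cube centered at the point in (A2), and decrease $c_0$ if necessary.

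Let $\zeta=\sup_{u\in J}|q^{-1}\sum_{j\le q}g_j(u)-u|$ for $q$ independent links. Then
$$\mathbb Ee^{q\zeta^2}\le3. \tag{S.1}$$
To see this, draw extended-real variables whose conditional distribution functions on $J$ are the $g_j$. The average link is the conditional mean of their empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation above $t$ by $2e^{-2qt^2}$. Integration and Jensen's inequality give (S.1).

## S.II Appendix 2: Constants and sample sizes

The constants are chosen in the order
$$A_0,\ A,\ \lambda,\ K,\ T,\ \pi,\ M_1,\ M_2,\ k_0 .$$
Here $\lambda$ and $\pi$ are small and the others are large, each in terms of its predecessors. The constant $\pi$ is used only in the proof, and $M_1$ is an integer. The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ do not depend on $K$ or on later constants, while $C_K$ may depend on $K$. Since $k_0$ is chosen last and $\beta>1$, both $r_k$ and $w_k/r_k$ are as small as needed for $k\ge k_0$. When the level is clear, we write $r$ and $w$. Put $w_*=w_{k^*}$.

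For $p\in\mathcal P$ and any $D\subset Q^+$ with $\bar P(D)\ge cr^d$,
$$\|p\|_Q\asymp\sup_Q|p|\asymp\sup_{Q^+}|p|\asymp\Big(r^{-d}\int_Dp^2\,d\bar P\Big)^{1/2},\qquad r\sup_{Q^+}\|\nabla p\|\le C\|p\|_Q. \tag{S.2}$$
These follow from rescaling and the equivalence of norms on $\mathcal P$. For uniformity in $D$, note that the volume of $\{|p|\le t\}$ is upper semicontinuous in $p$ and decreases to zero with $t$. By Dini's theorem, it does so uniformly on the unit sphere of $\mathcal P$.

The Taylor polynomial $f_Q\in\mathcal P$ of $f$ at $z_Q$ satisfies
$$|f-f_Q|+r\|\nabla(f-f_Q)\|\le Cw\quad\text{on }Q^+. \tag{S.3}$$

For $k_0<k\le k^*$, put $i=k^*-k$ and
$$N_k=ns_k,\qquad\ell_k=\sqrt{M_2}\,2^i,\qquad\pi_k=\pi2^{-(2\beta+2)i}.$$
For large $M_2$,
$$s_kw^2\ge\ell_k,\qquad N_kr^dw^2\ge\ell_k\delta_k,\qquad N_krw^2\ge\ell_k. \tag{S.4}$$
Indeed, $1\ge w\ge M_22^{\beta i}\varepsilon$ and $s\varepsilon^2\ge1$. These give $s_k\ge s2^{-i}/(8T)$ and the first inequality. By (1), $N\varepsilon^{2+d/\beta}\ge\sigma+1/n$ and $N\varepsilon^{1+d/\beta}\ge1$. Hence
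$$Nr^dw^2\ge(w/\varepsilon)^{1+d/\beta}\max(\sigma+1/n,w)\ge M_24^i\delta_k/(2M_1),$$
which gives the second. Finally, $d\ge2$ implies
$$(N_krw^2)^2\ge(N_kr^dw^2)(ns_kw^2)\ge\ell_k^2n\delta_k\ge\ell_k^2 .$$

## S.III Proof of Theorem 1

If $k^*\le k_0$, then $\varepsilon$ is bounded below and there is nothing to prove. Assume $k^*>k_0$. A cube $Q\in\mathcal Q_k$ is *accurate* if $\sup_Q|h_Q-f|\le Kw_k$ at the end of level $k$.

*Step 1: The pilot.* By (F3), the population least squares fit on $Q$ is the projection of $f$. By (S.2) and (S.3), it is within $Cw_{k_0}$ of $f$. The entries of the normal equations are averages of bounded variables over independent workers. By Chebyshev's inequality, all pilot cubes are accurate with probability at least $1-C'/s$, where $C'$ depends on $k_0$.

*Step 2: Regular steps.* Consider a step at level $k$. With sums over its workers, define
$$\Lambda_v(u)=\frac1{s_k}\sum_jW_{jv}g_j(u),\qquad\bar\Lambda(u)=\frac1{s_k}\sum_jg_j(u),\qquad\chi_v=\sum_{Q\in\mathcal Q_k}\mathbb 1_{D_{Q,v}},$$
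$$p_v=\int\chi_v\,d\bar P,\qquad m_v=\frac1{p_v}\int\chi_v\,(\bar\Lambda-\Lambda_v)(f)\,d\bar P .$$
Set $R_Q=\Lambda_v(f)+m_v-h_Q$ on $D_{Q,v}$, and define $\Gamma_Q\in\mathcal P$ by
$$\langle\Gamma_Q,p\rangle_Q=r^{-d}\int_{D_Q}pR_Q\,d\bar P .$$

A union bound over cubes would cost a logarithm, so we allow a few cubes to fail. Pilot cubes are *good*, and each new active cube inherits its parent's status. A good cube turns *bad*, permanently, at a step where $\|\hat\Gamma_Q-\Gamma_Q\|_Q>C_1w$. For a bad cube $Q$, put $\bar w_Q=w_l$, where $l$ is the level at which it or its ancestor turned bad.

A step is *regular* if the following hold. The constants $C_1$ and $C_2$ come from Lemmas 6 and 4.

- **(R1)** $\sup_J|\bar\Lambda(u)-u|\le w$.
- **(R2)** $s_k^{-1}\sum_jW_{jv}\le C_2\delta_k$ for all $v$.
- **(R3)** $\Lambda_v(u)-\Lambda_v(u')\ge(c_0/4)(u-u'-2w)$ for all $v$ and all $u'<u$ in $[v\pm M_1w/2]$.
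- **(R4)** At most $\pi_kr^{1-d}$ cubes turn bad.

Let **(H)** be the statement that all previous steps were regular, and that every cube which was good at the end of a completed level, including level $k_0$, is accurate.

Under (H) there are at most $Cr^{1-d}$ good active cubes, by Lemma 3. Lemmas 4 and 6 and Markov's inequality show that the next step is irregular with conditional probability at most
$$CM_1e^{-c\ell_k}+Ce^{-c\ell_k}/\pi_k\le\pi_k, \tag{S.5}$$
when $M_2$ is large.

*Step 3: Regular steps preserve (H).* Over the currently good cubes of $\mathcal Q_k$, define
$$e_Q=f_Q-h_Q,\qquad\bar e^{\,2}=r^{d-1}\sum_Q\|e_Q\|_Q^2,\qquad e_{\max}=\max_Q\|e_Q\|_Q .$$
The parent of a good cube is accurate, so $\|f_Q-h_Q^0\|_Q\le CKw\le K^2w$. Thus $f_Q$ lies in the ball onto which we project, and the projection cannot increase the error. A cube that stays good therefore has new error at most $\|e_Q-\lambda\Gamma_Q\|_Q+\lambda C_1w$.

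Expand the square and apply Lemma 5. For small $\lambda$, there is $\gamma\in(0,1/2)$ such that a regular step gives
$$\bar e_{\rm new}^{\,2}\le(1-\gamma)\bar e^{\,2}+Cw^2,\qquad e_{\max,\rm new}^2\le(1-\gamma)e_{\max}^2+C(\bar e^{\,2}+w^2).$$
Both errors start at most $CKw$. After $T$ regular steps, every good cube satisfies
$$\sup_Q|h_Q-f|\le\Big\{CK\sqrt{(1+T)(1-\gamma)^T}+C_3\Big\}w ,$$
where $C_3$ does not depend on $K$ or $T$. Choose $K\ge2C_3$ and then $T$ large. The right side is at most $Kw$, so (H) is preserved.

*Step 4: The regret.* Suppose the pilot is accurate. Let $k$ be the level of the first irregular step, with $k=k^*+1$ if there is none. Then (H) holds at the end of level $k-1$. For $x\in\mathcal R$, let $Q$ be the deepest active cube of level at most $k-1$ that contains $x$. There are three cases.

- If $Q$ is good and has level below $k-1$, then $x$ is classified correctly, by Lemma 3(b).
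- If $Q$ is good and has level $k-1$, then $|\hat f(x)-f(x)|\le C_Kw_{k-1}$, by Lemma 2(a).
- If $Q$ is bad, the same lemma gives $|\hat f(x)-f(x)|\le C_K\bar w_Q$.

Misclassification requires $|f-1/2|\le|\hat f-f|$. Write $r_Q$ for the side of $Q$. By (F1), (F2), Lemma 2(b) and Lemma 3(a), the excess risk is at most
$$C_Kw_{k-1}^2+C_K\sum_{Q\text{ bad, level}<k}r_Q^{d-1}\bar w_Q^2\le C_Kw_{k-1}^2 .$$
By (S.5), the first irregular step occurs at level $k\le k^*$ with probability at most $T\pi_k$. Therefore
$$\mathrm{Regret}(\hat\phi^E)\le\frac{C'}s+C_K\Big(w_*^2+T\sum_k\pi_kw_{k-1}^2\Big)\le\frac{C'}s+C_Kw_*^2 .$$
Since $w_*\le2^\beta M_2\varepsilon$, this proves the theorem. ∎

## S.IV Proof of Theorem 2

Let $\bar P$ be uniform. Define the population $G_\sigma$ by
$$g(u)=\tfrac14+\tfrac12\,\mathbb P(t+\sigma Z\le u\mid t),$$
where $t\sim U[-1/2,3/2]$ and $Z\sim U[-1/2,1/2]$ are independent. Then $\bar g(u)=3/8+u/4$ on $[0,1]$, and $\nu_g$ has mass $1/2$ on an interval of length $\sigma$. Hence both $G_\sigma$ and $G_0$ satisfy (A3) and (A4) at scale $\sigma$.

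Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and it is at most $C(p-p')^2$ for Bernoulli laws with $p,p'\in[1/4,3/4]$. Given all instances, the label vectors of different workers are independent. We bound each worker's contribution using only the law of that worker's list, so the argument also covers shared instances.

*Step 1: The term $1/s$.* Use $G_0$ and $\eta_\pm(x)=1/2+(x_1-1/2)/8\pm\theta$, with $\theta<1/64$. A worker's labels are generated, in the same way under both hypotheses, from $t\mp\theta$ clipped to $[0,1]$. The two clipped laws have the same density on $(0,1)$, and atoms of size $1/4\pm\theta/2$ at the endpoints. So the data satisfy $H^2\le Cs\theta^2$. The two Bayes rules disagree, with margin at least $\theta/2$, on $|x_1-1/2|\le4\theta$. Le Cam's two-point bound with $\theta=c/\sqrt s$ gives regret at least $c/s$.

*Step 2: A hypercube.* For $r\le1/2$, place $\asymp r^{1-d}$ disjoint cubes of side $r$ in $\mathcal R$, with centers $z_q$ on $x_1=1/2$. Let $0\le\psi\le1$ be smooth, supported in $(-1/2,1/2)^d$, and equal to $1$ on $[-1/4,1/4]^d$. For signs $\xi_q$, put
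$$\eta_\xi(x)=\frac12+\frac{x_1-1/2}8+\theta\sum_q\xi_q\,\psi\Big(\frac{x-z_q}r\Big),\qquad\theta=c_1r^\beta .$$
For small $c_1$, (A2) holds, $\eta_\xi\in[3/8,5/8]$, and $\partial_1\eta_\xi\ge1/16$. In particular, $\eta_\xi(X)$ has density at most $16$.

Each cube contains a set of mass $\asymp\theta r^{d-1}$ on which $\xi_q(\eta_\xi-1/2)\ge\theta/2$. By Assouad's lemma, the minimax regret is at least $c\theta^2$ whenever the data laws satisfy $H^2\le1/4$ for all $\xi,\xi'$ that differ in a single cube $B$.

*Step 3: The terms not involving $n$.* Use $G_\sigma$ and reveal all links. For $u,u'\in[0,1]$ with $|u-u'|\le2\theta$, the difference $|g(u)-g(u')|$ is at most $\min(1,\theta/\sigma)$ and has mean at most $\theta/2$. Hence
$$H^2\le CNr^d\,\theta\min(1,\theta/\sigma).$$
Take $r=\frac12N^{-1/(\beta+d)}$ and, if $\sigma>0$, also $r=\frac12(\sigma/N)^{1/(2\beta+d)}$. For small $c_1$, these give the lower bounds $cN^{-2\beta/(\beta+d)}$ and $c(\sigma/N)^{2\beta/(2\beta+d)}$.

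*Step 4: The cost of unknown cut-offs.* Use $G_0$ and $r=\frac12(Nn)^{-1/(2\beta+d)}$. If $nr^d>1$, then $r^{2\beta}<1/N\le1/s$ and Step 1 suffices. So assume $nr^d\le1$.

Fix one worker and condition on that worker's instances, of which $n_B$ lie in $B$. Let $P_i$ be the law of the labels when the first $i$ instances use $\eta_{\xi'}$ and the others use $\eta_\xi$. The triangle and Cauchy–Schwarz inequalities give
$$H^2(P_0,P_n)\le n_B\sum_i\mathbb 1\{X_i\in B\}H^2(P_{i-1},P_i). \tag{S.6}$$

The laws $P_{i-1}$ and $P_i$ agree on the other labels $Y_{-i}$. Let $q(\cdot\mid Y_{-i})$ be the posterior density of the cut-off, and let $I$ be the interval between $\eta_\xi(X_i)$ and $\eta_{\xi'}(X_i)$. The two conditional probabilities of $Y_i=1$ differ by $\frac12\int_Iq(t\mid Y_{-i})\,dt$. Write $\mathbb E_t$ for expectation given the cut-off $t$. Bayes' formula gives $\mathbb E\,q(t\mid Y_{-i})^2=\frac12\mathbb E_t\,q(t\mid Y_{-i})$, so
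$$H^2(P_{i-1},P_i)\le C|I|\int_I\mathbb E_t\,q(t\mid Y_{-i})\,dt .$$

Let $\mathcal L$ be the likelihood of the cut-off given $Y_{-i}$, and put $\rho=1/(2n)$. By Jensen's inequality,
$$q(t\mid Y_{-i})\le\Big(\int_t^{t+\rho}\frac{\mathcal L(t')}{\mathcal L(t)}\,dt'\Big)^{-1}\le\rho^{-2}\int_t^{t+\rho}\frac{\mathcal L(t)}{\mathcal L(t')}\,dt' .$$
The expectation $\mathbb E_t\{\mathcal L(t)/\mathcal L(t')\}$ is a product over the other instances. A factor equals $7/3$ if the instance's score lies in $[t,t')$, and equals $1$ otherwise. Thus $\mathbb E_t\,q(t\mid Y_{-i})\le2n\,3^{n_t}$, where $n_t$ counts the other scores in $[t,t+\rho]$.

The instances are independent and their scores have density at most $16$, so
$$\mathbb E(n_B3^{n_t}\mid X_i)\le(1+3nr^d)(1+32\rho)^n\le C .$$
Since $|I|\le2\theta$, the expectation of (S.6) is at most $Cn^2r^d\theta^2$. Summing over workers gives $H^2\le CNnr^d\theta^2\le Cc_1^2$. Step 2 now yields the lower bound $c(Nn)^{-2\beta/(2\beta+d)}$.

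The largest of the four lower bounds is at least $c\varepsilon^2$. ∎

## S.V Proof of Corollary 1

For $N$ expert labels, the hypercube above has $H^2\le CNr^d\theta^2$, so the oracle regret is at least $cN^{-2\beta/(2\beta+d)}$. Theorem 1, with $n=\sigma=1$ and identity links, gives the matching upper bound. Dividing (1) by this rate proves (i) and (ii).

The part of (1) that depends on $n$ has order $(Nn)^{-2\beta/(2\beta+d)}+n/N$. One term decreases in $n$ and the other increases. They are equal at $n=N^{d/(4\beta+d)}$, which proves (iii). ∎

## S.VI Proof of Theorem 3

(i) Some $\sigma'\in\Sigma$ satisfies $\sigma\le\sigma'\le2(\sigma+1/n)$. By Theorem 1, its candidate has regret at most a constant times $\varepsilon^2$. Put
$$\mathcal E(\phi)=\int_{\mathcal R}|2f-1|\,\mathbb 1\{\phi\ne\phi^*\}\,d\bar P,\qquad V(\phi)=\bar P(\mathcal R\cap\{\phi\ne\phi^*\}).$$
By (F1), $\mathcal E$ is comparable to the excess risk. By (F2), $V\le C\sqrt{\mathcal E}$.

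Condition on the candidates and on the links of the held-out workers, and let $\zeta$ be as in (S.1) for these workers. Let $\hat{\mathcal E}(\phi)$ be the held-out error of $\phi$ minus that of $\phi^*$. It averages at least $N/2$ independent bounded terms with second moment $V(\phi)$, and its mean is within $2\zeta V(\phi)$ of $\mathcal E(\phi)$. By Bernstein's inequality, with probability at least $1-2|\Sigma|e^{-t}$, all candidates satisfy
$$|\hat{\mathcal E}-\mathcal E|\le2\zeta V+C\sqrt{Vt/N}+Ct/N\le\mathcal E/2+C\{\zeta^2+(t/N)^{2/3}+t/N\}.$$
The selected candidate therefore has $\mathcal E\le3\min\mathcal E+C\{\zeta^2+(t/N)^{2/3}+t/N\}$. Integrate the tail and use $\mathbb E\zeta^2\le C/s$. If $d>2\beta$, the additional term is dominated by $N^{-2\beta/(\beta+d)}$.

(ii) We may assume that $N$ is large. Let $\tau^*$ be the value of $f$ on the true decision boundary. Properties (F1)–(F3) hold with $f$ centered at $\tau^*$. Choose a grid point $\tau$ with $|\tau-\tau^*|\le1/N$. The proof of Theorem 1, centered at $\tau$ and with $c_0$ halved, gives a candidate for which
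$$\mathbb E\int_{\mathcal R}|f-\tau|\,\mathbb 1\big\{\hat\phi\ne\mathbb 1\{f\ge\tau\}\big\}\,d\bar P$$
is at most a constant times $\varepsilon^2$.

Where $|f-\tau^*|>2/N$, the two thresholds give the same class and $|f-\tau^*|\le2|f-\tau|$. The remaining region contributes $O(N^{-2})$, by (F2). Now repeat the selection argument of (i) on the expert data, with $\eta^0$ in place of $f$, sample size $m$, $\zeta=0$ and $(N+1)|\Sigma|$ candidates. ∎

## S.VII Lemmas

Lemmas 1–3 describe the geometry of the cubes. Lemmas 4–6 analyze one step of Algorithm 2 at level $k$, conditionally on the past.

**Lemma 1.** *Let $B\subset[0,1]^d$ be a cube with center $z$ and side $2\rho$. Suppose that $h\in C^1(B)$, $\|\nabla h\|\le b_1$, and $|\partial_ih|\ge b_0>0$ on $B$ for some $i$. Then*
$$\bar P\{x\in B:h(x)\in I\}\le C\rho^{d-1}|I|$$
*for every interval $I$. The reverse inequality holds, with another constant, if $I\subset[h(z)\pm b_0\rho/2]$. The constants depend only on $d,L,b_0,b_1$.*

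*Proof.* On each line parallel to the $i$th axis, the preimage of $I$ has length at most $|I|/b_0$. On every such line within distance $b_0\rho/(2b_1)$ of $z$, the range of $h$ covers $[h(z)\pm b_0\rho/2]$. On those lines, the preimage of a subinterval $I$ has length at least $|I|/b_1$. Apply Fubini's theorem and (A1). ∎

**Lemma 2.** *Suppose the pilot is accurate. The following hold for every $Q\in\mathcal Q_k$, $k>k_0$, and every iterate $h_Q$, including $h_Q^0$.*

*(a) If $Q$ has an accurate ancestor of level $l<k$, then $|h_Q-f|\le C_Kw_l$ on $Q^+$.*

*(b) For every interval $I$ and every bin $v$,*
$$\bar P\{x\in Q^+:f(x)\in I\text{ or }h_Q(x)\in I\}\le C|I|r^{d-1},\qquad\bar P(D_{Q,v})\asymp wr^{d-1}.$$

*Proof.* The enlarged cubes along a line of descent are nested. Because of the projection and (S.2), level $i$ changes the polynomial by at most $C_Kw_i$, and its gradient by at most $C_Kw_i/r_i$. Both sequences decay geometrically. Together with (S.2) and (S.3) for the ancestor, this proves (a), and also $\|\nabla h_Q-\nabla f\|\le C_Kw_l/r_l$ on $Q^+$.

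Take $l=k_0$. Since $Q$ is active, $f(z_Q)\in J_0$ when $k_0$ is large. By (F1), some partial derivative of $f$, and the same partial derivative of $h_Q$, then have absolute value at least $b_0=c_0/(2\sqrt d)$ throughout $Q^+$. Both gradients are bounded by $C$. Moreover,
$$|h_Q(z_Q)-1/2|\le A_0r+C_Kw\le(A_0+1)r .$$
Lemma 1 proves (b) once $A\ge4(A_0+2)/b_0$. ∎

**Lemma 3.** *Assume (H), and let $\mathcal B$ be the union of the cubes that are bad so far.*

*(a) We have $\sum_{Q\text{ bad}}r_Q^{d-1}\bar w_Q^2\le4T\pi w_*^2$. Consequently, for every interval $I$,*
$$\bar P\{x\in\mathcal B:f(x)\in I\text{ or }\hat f_{k-1}(x)\in I\}\le CT\pi|I| .$$

*(b) If $x$ lies in an inactive child of a good cube of level $l$, then $|f(x)-1/2|\ge2r_{l+1}$ and $|\hat f_l(x)-f(x)|\le r_{l+1}/8$. Consequently, for $x\in\mathcal R\setminus\mathcal B$ and every bin $v$,*
$$|\hat f_{k-1}(x)-f(x)|\le\max\{Kw_{k-1},|f(x)-v|/8\}.$$

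*(c) Both $|\mathcal Q_k|$ and the number of good cubes in $\mathcal Q_k$ are of order $r^{1-d}$. Hence $p_v\asymp w$.*

*Proof.* (a) By (R4), at most $T\pi_lr_l^{1-d}$ cubes turn bad at level $l$. Each has at most $2^{d(i-l)}$ descendants at level $i$. So the sum is at most
$$T\sum_l\pi_lw_l^2\sum_{i=l}^{k^*}2^{i-l}\le4T\pi w_*^2 .$$
At each point of $\mathcal B$, the value of $\hat f_{k-1}$ is given by an iterate of a bad cube containing that point. The second claim follows from Lemma 2(b) and $\bar w_Q\ge w_*$.

(b) The good cube is accurate, and $Kw_l\le r_{l+1}/8$. At the center of the child, $|\hat f_l-1/2|>A_0r_{l+1}$. Since $f$ is Lipschitz, the first claim holds for large $A_0$. For the second, consider the deepest active cube of level $l\le k-1$ that contains $x$. If $l=k-1$, use accuracy. Otherwise, use $|f(x)-v|\ge2r_{l+1}-r_k\ge r_{l+1}$.

(c) Good active cubes lie in $\{|f-1/2|\le Cr\}$. By (b), they cover $\{x\in\mathcal R\setminus\mathcal B:|f-1/2|\le r\}$. By (F2) and (a), the two sets have mass of order $r$ in $\mathcal R$ when $\pi$ is small. By (a), $\mathcal Q_k$ has at most $4T\pi r^{1-d}$ bad cubes. Lemma 2(b) now gives $p_v\asymp w$. ∎

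**Lemma 4.** *Under (H), conditions (R1)–(R3) hold with probability at least $1-CM_1e^{-c\ell_k}$.*

*Proof.* Condition (R1) follows from (S.1) and (S.4). Fix a bin $v$, and write $W$ for $W_{jv}$. We claim that
$$\mathbb EW\le C\delta_k,\qquad\mathbb E\{W\nu_g(I)\}\ge c_0|I|/2\quad\text{for intervals }I\subset[v\pm M_1w/2]. \tag{S.7}$$
If there is no test scale, then $W=1$ and $\delta_k>c_0/20$, so (F3) gives (S.7).

Otherwise, fix a test scale $\delta$ and put $\omega=1/L$. For large $M_1$ we have $Kw_{k-1}\le\delta/8$ and $\lfloor n/3\rfloor\ge n/4$. By Lemma 3(b), within $\mathcal R\setminus\mathcal B$,
$$\{3\delta\le\pm(f-v)\le4\delta\}\subset U^\pm_{v,\delta}\subset\{\delta<\pm(f-v)\le7\delta\}.$$
By (F2) and Lemma 3(a), for small $\pi$, each $U^\pm_{v,\delta}$ has mass at least $c\delta$, and at most a fraction $\omega/16$ of it lies in $\mathcal B$.

Let $\Delta$ be the mean of $g(f)$ on $U^+_{v,\delta}$ minus its mean on $U^-_{v,\delta}$. By monotonicity,
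$$\nu_g[v\pm\delta]-\omega/8\le\Delta\le\nu_g[v\pm7\delta]+\omega/8 .$$
Apply Chernoff's inequality to the two counts and Hoeffding's inequality to the two means. Given $g$, the empirical difference is then within $\omega/8$ of $\Delta$, except with probability $Ce^{-cn\delta}$.

Suppose $\nu_g^*(I)>0$. Since $L\sigma+M_1w/2\le\delta_k$, (F3) gives $\nu_g[v\pm\delta_k]\ge\omega$. Such a worker passes all tests with probability at least $1-\sum_\delta Ce^{-cn\delta}\ge1/2$, because $n\delta_k\ge M_1$. Therefore $\mathbb E\{W\nu_g(I)\}\ge\frac12\mathbb E\nu_g^*(I)$, which proves the second part of (S.7).

For the first part, let $\delta(g)$ be the largest test scale with $\nu_g[v\pm7\delta]<\omega/4$. By Markov's inequality and (F3), each test scale satisfies $\mathbb P(\nu_g[v\pm7\delta]\ge\omega/4)\le C\delta$. Hence $\delta(g)$ fails to exist with probability at most $C\delta_k$. Also $\mathbb P(\delta(g)=\delta)\le C\delta$. This is trivial for the largest test scale, and otherwise follows by considering $2\delta$. The worker passes the test at scale $\delta(g)$ with probability at most $Ce^{-cn\delta(g)}$. So
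$$\mathbb EW\le C\delta_k+C\sum_\delta\delta e^{-cn\delta}\le C(\delta_k+1/n)\le C\delta_k .$$

The pairs $(g_j,W_{jv})$ are i.i.d. over workers. Divide $[v\pm M_1w/2]$ into $M_1$ half-open intervals $I$ of length $w$. By (S.7) and Chernoff's inequality, the bound in (R2) and each bound
$$s_k^{-1}\sum_jW_{jv}\nu_{g_j}(I)\ge c_0w/4$$
fail with probability at most $e^{-cs_kw}\le e^{-c\ell_k/w}$. The displayed bounds imply (R3). There are at most $1/w$ bins, and a union bound finishes the proof. ∎

**Lemma 5.** *Assume (H) and (R1)–(R3). Then $|m_v-v|\le C\delta_k$ for all $v$. Every good $Q\in\mathcal Q_k$ satisfies*
$$\|\Gamma_Q\|_Q\le C(\|e_Q\|_Q+\bar e+w),\qquad\langle\Gamma_Q,e_Q\rangle_Q\ge c\|e_Q\|_Q^2-C(\bar e^{\,2}+w^2).$$
*Moreover,*
$$r^{d-1}\sum_{Q\text{ good}}\langle\Gamma_Q,e_Q\rangle_Q\ge c\,\bar e^{\,2}-Cw^2 .$$

*Proof.* The functions $\Lambda_v$ and $\bar\Lambda-\Lambda_v$ are nondecreasing. By (R1), each changes by at most $|u-u'|+2w$ between $u'$ and $u$. With (R3), this gives, for $u,u'\in[v\pm M_1w/2]$,
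$$\Lambda_v(u)-\Lambda_v(u')=\kappa\,(u-u')+O(w)\quad\text{for some }\kappa\in[c_0/4,1]. \tag{S.8}$$
By Lemma 2(a), on $D_{Q,v}$ we have $|f-v|\le C_Kw\le M_1w/2$ if $Q$ is good, and $|f-v|\le C_K\bar w_Q$ if $Q$ is bad.

Let $\mathbb E_v$ denote the average over pairs $(Q,x)$ with $Q$ good, under the probability measure proportional to $\mathbb 1\{x\in D_{Q,v}\}\bar P(dx)$. Write $e$ for $e_Q(x)$. By Lemmas 2(b) and 3(c), each cube has weight at most $Cr^{d-1}$, both in $\mathbb E_v$ and in $m_v$. By (S.2) and the Cauchy–Schwarz inequality, $\mathbb E_v|e|\le C\bar e$. By Lemma 3(a), for small $\pi$,
$$|m_v-\mathbb E_v(\bar\Lambda-\Lambda_v)(f)|\le C_K\sum_{Q\in\mathcal Q_k\text{ bad}}r^{d-1}\bar w_Q\le C_KT\pi w_*\le w .$$

For good $Q$, we have $h_Q=v+O(w)$ and $f=v+e+O(w)$ on $D_{Q,v}$. By (R1),
$$m_v=v+\mathbb E_ve-\mathbb E_v\Lambda_v(f)+O(w).$$
Since $|e|\le C_Kw\le\delta_k$ and $0\le\Lambda_v\le C_2\delta_k$, this proves the first claim. It also gives
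$$R_Q=\{\Lambda_v(f)-\mathbb E_v\Lambda_v(f)\}+\mathbb E_ve+O(w). \tag{S.9}$$
The first term corrects errors within a fitted level set. The second corrects the value assigned to that level set.

Applying (S.8) with $u'=v$ in (S.9) gives $R_Q(x)=\kappa(x)e_Q(x)+O(\bar e+w)$. Since $\bar P(D_Q)\asymp r^d$, the two bounds for a single cube follow from (S.2).

For the last bound, let $(e',f')$ be an independent copy of $(e,f)$ under $\mathbb E_v$. By (S.8),
$$\mathrm{Cov}_v(e,\Lambda_v(f))=\tfrac12\,\mathbb E_v\big[(e-e')\{\Lambda_v(f)-\Lambda_v(f')\}\big]\ge\tfrac{c_0}4\mathrm{Var}_v(e)-Cw\,\mathbb E_v|e| .$$
Hence (S.9) yields
$$\mathbb E_v(eR)\ge\tfrac{c_0}4\mathrm{Var}_v(e)+(\mathbb E_ve)^2-Cw\,\mathbb E_v|e|\ge c\,\mathbb E_ve^2-Cw^2 .$$
Multiply by $r^{-1}\sum_{Q\text{ good}}\bar P(D_{Q,v})$ and sum over $v$. These multipliers have a bounded sum, and (S.2) completes the proof. ∎

**Lemma 6.** *Assume (H). Condition on links and first parts of the current group that satisfy (R1)–(R3). There is a constant $C_1$ such that every good $Q\in\mathcal Q_k$ satisfies*
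$$\mathbb P(\|\hat\Gamma_Q-\Gamma_Q\|_Q>C_1w)\le Ce^{-c\ell_k}.$$

*Proof.* After conditioning, all remaining observations are independent. It suffices to consider one element $p$ of an orthonormal basis of $\mathcal P$, and $|p|\le C$ on $Q^+$. Given the second parts, $\langle\hat\Gamma_Q-\Gamma_Q,p\rangle_Q$ has mean
$$\sum_v\gamma_v(\hat m_v-m_v),\qquad\gamma_v=r^{-d}\int_{D_{Q,v}}p\,d\bar P=O(w/r). \tag{S.10}$$

If there is no test scale, then $\hat m_v=m_v=0$ and (S.10) vanishes. Otherwise, the second parts contain $N_2\ge N_k/4$ observations, and $\hat m_v-m_v=S_v/\hat p_v$, where
$$S_v=\frac1{N_2}\sum\chi_v(X_i^j)\{(1-W_{jv})Y_i^j-m_v\},\qquad\hat p_v=\frac1{N_2}\sum\chi_v(X_i^j).$$
Here $\mathbb ES_v=0$, $\mathbb E\hat p_v=p_v\asymp w$, and $\sum_v\chi_v\le C$.

By Bernstein's inequality and (S.4), both $|S_v|$ and $|\hat p_v-p_v|$ are at most $w^{3/2}$, except with probability $Ce^{-cN_2w^2}\le Ce^{-c\ell_k/r}$. There are at most $r^{-\beta}$ bins. So, outside an event of probability $Ce^{-c\ell_k}$,
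$$\hat m_v-m_v=S_v/p_v+O(w)=O(\sqrt w)\quad\text{for all }v. \tag{S.11}$$

The variable $\sum_v\gamma_vS_v/p_v$ has mean zero. It is an average of $N_2$ independent terms, each bounded by $C/r$ and nonzero with probability at most $Cr$. By Bernstein's inequality, its absolute value exceeds $w$ with probability at most $2e^{-cN_2rw^2}\le2e^{-c\ell_k}$. Since $\sum_v|\gamma_v|\le C$, the mean (S.10) is $O(w)$ outside these events.

Finally, condition on second parts that satisfy (S.11). On $D_{Q,v}$,
$$|\tilde Y_{i,Q}^j-h_Q|\le W_{jv}+|\hat m_v-h_Q| .$$
By Lemma 5 and (S.11), $|\hat m_v-h_Q|^2\le C\{\min(1,\delta_k)^2+w\}\le C\delta_k$. By (R2), the $N_3\ge N_k/3$ terms averaged in $\langle\hat\Gamma_Q,p\rangle_Q$ therefore have mean second moment at most $C\delta_kr^{-d}$. They are bounded by $Cr^{-d}$. As $w\le\delta_k$, Bernstein's inequality and (S.4) bound the probability of a deviation above $w$ by
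$$2\exp(-cN_kr^dw^2/\delta_k)\le2e^{-c\ell_k}.$$
A union bound over the basis of $\mathcal P$ completes the proof. ∎
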